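# Finite Variance or Finite Variation: Minimax Rates for Multi-Response Error-in-Variables Regression with Regular Infinitely Divisible Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many responses, the latent factors of a sparse reduced-rank regression can be recovered without using the corrupted covariates. Wu, Zheng, Li and Zhang exploited this fact under sub-Gaussian measurement errors. We study how far that assumption can be relaxed. The design is fixed and bounded, the additive errors are i.i.d. with a known law, and the dimensions satisfy $p,q\ge n$, $s\ge(\log n)^8$ and $s^3\log p\le n^{1-\gamma}$. For an infinitely divisible error law with a regular, polynomially decaying density, we prove that the rate $\sqrt{s\log p/n}$ is attainable if and only if the law has finite variance or its Lévy process has finite variation. We also find the exact minimax rate for all Student laws and all symmetric non-Gaussian stable laws. Cauchy errors cost a factor $\sqrt{\log\log n}$, lighter-tailed non-Gaussian stable errors cost a power of $\log n/\log\log n$, and heavier-tailed stable errors cost nothing. The lower bounds hold even when the factors are known exactly. The matching estimator uses exhaustive search.

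## 1. Introduction

Association studies in genomics and finance often relate thousands of responses to covariates that are recorded with error. When the coefficient matrix has low rank, the responses are noisy copies of a few latent factors, and together they determine those factors almost exactly. It is natural to ask how much protection this gives against the errors in the covariates.

Wu et al. [23] built the COSS estimator on this idea. It extracts the factors from the responses and regresses them on the covariates by the CoCoLasso [5]. With $n$ observations, $p$ covariates, $q\ge n$ responses and $s$-sparse layers, their error bound has order $s^{3/2}\sqrt{\log p/n}$ for sub-Gaussian measurement errors. For a single response, Loh and Wainwright [17] and Belloni et al. [2] obtained the *parametric rate*
$$\delta_n=\sqrt{s\log p/n},$$
again for sub-Gaussian errors. Lower bounds in Gaussian models appear in [2]. So the appropriate power of $s$ is understood, while the role of the error law is not. Robust regression methods such as [22] allow heavy tails but observe the covariates exactly. In fixed dimension, Fourier corrections for a known error law were developed in [4], and the estimation of moments by deconvolution was studied in [12].

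To our knowledge, the minimax rate of sparse error-in-variables regression has not been determined for any error law with infinite variance. We make three contributions, all for bounded designs and a known error law.

First, for infinitely divisible laws with a regular density (Condition 5) and dimensions satisfying Condition 4, we give a necessary and sufficient condition for the rate $\delta_n$. Second, in the same range of dimensions, we find the exact rates for symmetric stable and Student errors. They show that the tails alone do not determine the difficulty. Third, we show that the penalty requires growing sparsity: for fixed $s$ and $p,q\ge n$, the rate $\delta_n$ is attainable for every error law.

Section 2 describes the model and the estimator. Section 3 contains the general theory, Section 4 the exact rates, and Section 5 a discussion. The proofs are in the Appendix.

## 2. Multi-response regression under heavy-tailed measurement errors

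### 2.1. Model setting

We observe
$$Y=XC^*+E\in\mathbb R^{n\times q},\qquad W=X+A\in\mathbb R^{n\times p}.$$
The design $X$ is fixed and unknown. The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma_E)$. The entries of $A$ are independent of $E$ and are i.i.d. copies of a variable $a$ with known law $F$ and characteristic function $\phi$. As in [23],
$$C^*=\sum_{k=1}^{r^*}u_k^*v_k^{*\top},$$
where the factors $Z_k^*=Xu_k^*$ are orthogonal with norm $\sqrt n$ and the $v_k^*$ are orthogonal. Put $\lambda_k=\|v_k^*\|_2^2/q$ and $\lambda_{r^*+1}=0$.

If $F$ is infinitely divisible, with Gaussian variance $\sigma^2$ and Lévy measure $\Pi$, then
$$\psi(t):=-\log|\phi(t)|=\sigma^2t^2/2+\int(1-\cos tb)\,\Pi(db).$$
We say that $F$ has *finite variation* if $\sigma=0$ and $\int_{|b|\le1}|b|\,\Pi(db)<\infty$. Equivalently, its Lévy process has paths of finite variation [21]. Define
$$V_F(L)=1+\mathrm E\min(a^2,L^2),\qquad V_\Pi(L)=\int_{1<|b|\le L}b^2\,\Pi(db).$$
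The law $F$ has finite variance exactly when $V_\Pi$ is bounded. Thus finite variance concerns the large jumps and finite variation the small ones.

We write $\|z\|_n=\|z\|_2/\sqrt n$ and $\mathcal Fk(t)=\int e^{itx}k(x)\,dx$. The total variation norm of a signed measure $\rho$ is $\|\rho\|$. The norm $\|\cdot\|_{L^2}$ refers to independent arguments with law $F$. Constants $c,C$ may depend on $F$ and on the constants in Section 3.1. All statements are for sufficiently large $n$.

### 2.2. Estimation by multilevel surrogates

Let $Tg(x)=\mathrm Eg(x+a)$, and let $K$ bound the entries of $X$. For $1\le L\le\log n$, call $g$ an *$L$-surrogate* if, for a constant $C_0$ independent of $n$,
$$|g|\le C_0L,\qquad g\text{ is }C_0\text{-Lipschitz},\qquad \sup_{|x|\le K}|Tg(x)-x|\le 1/n.$$
Then $\operatorname{Var}g(x+a)\le\mathrm E\{g(x+a)-g(x)\}^2\le CV_F(L)$.

Using $g(W)$ as both regressor and instrument would incur this variance twice. We therefore split the instrument into levels, as in multilevel Monte Carlo [10].

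Fix $\tau\ge K$ with $\Pr(|a|>\tau)\le1/4$, and put $t_0=1/(8\tau)$. For $\ell\ge1$, define $h_\ell(0)=0$ and
$$h_\ell'(x)=1-2\Pr\big[\mathrm{Bin}\{2\ell-1,\ \sin^2(t_0x/(4\ell))\}\ge\ell\big].$$
These derivatives are maximally flat filters [13]. Set $h_0=0$, $d_\ell=h_\ell-h_{\ell-1}$ and $J=\lceil\log n\rceil$. By Lemma 1, $T$ can be inverted on these functions and on their pairwise products.

For row $i$, let $m_{\ell i}\in\mathbb R^p$ have entries $(T^{-1}d_\ell)(w_{ij})$. Define two $p\times p$ matrices by
$$(\Gamma_{\ell i})_{jj'}=(m_{\ell i})_j\,g(w_{ij'}),\qquad (M_{\ell i})_{jj'}=(m_{\ell i})_j(m_{\ell i})_{j'}\qquad(j\ne j'),$$
$$(\Gamma_{\ell i})_{jj}=T^{-1}(d_\ell h_J)(w_{ij}),\qquad (M_{\ell i})_{jj}=T^{-1}(d_\ell^2)(w_{ij}).$$
The constants $d_\lambda,\Omega,U$ below come from Section 3.1. The first step is the spectral step of COSS.

**Algorithm 1.**

1. Compute the eigenvectors $\widehat Z_k$ of $YY^\top/(nq)$ whose eigenvalues exceed $d_\lambda/2$, scaled to norm $\sqrt n$. Put $\widehat v_k=Y^\top\widehat Z_k/n$.
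2. Place each row in a set $I$ independently with probability $1/2$. Put $\widetilde M_\ell=(2/n)\sum_{i\notin I}M_{\ell i}$.
3. For $\ell\le J$, let $\eta_\ell=\sqrt\Omega/(8\ell^2)$. Choose a maximal set $\mathcal N_\ell$ of $2s$-sparse unit vectors whose distinct elements satisfy $(\theta-\theta')^\top\widetilde M_\ell(\theta-\theta')>2\eta_\ell^2$.
4. For each $k$, let $\widehat u_k$ minimize, over $s$-sparse $u$ with $\|u\|_2\le U$,
$$\mathcal L(u)=\sum_{\ell\le J}\max_{\theta\in\mathcal N_\ell}\Big|\frac2n\sum_{i\in I}\theta^\top(m_{\ell i}\widehat Z_{ki}-\Gamma_{\ell i}u)\Big|.$$
5. Return $\widehat C=\sum_k\widehat u_k\widehat v_k^\top$.

The higher levels are noisier, but their sets $\mathcal N_\ell$ are much smaller.

## 3. Theoretical properties

### 3.1. Technical conditions

**Condition 1.** The columns of $X$ have norm $\sqrt n$, and $|x_{ij}|\le K$. Moreover, $\|Xz\|_n^2\ge\Omega\|z\|_2^2$ whenever $\|z_{S^c}\|_1\le3\|z_S\|_1$ for some $|S|\le s$.

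**Condition 2.** For $k\le r^*$, we have $\|u_k^*\|_0\le s$, $\|u_k^*\|_2\le U$, $\lambda_k\le\bar\lambda$ and $\lambda_k-\lambda_{k+1}\ge d_\lambda$.

**Condition 3.** The eigenvalues of $\Sigma_E$ lie in $[\gamma_l,\gamma_u]$.

**Condition 4.** We have $p,q\ge n$, $s\ge(\log n)^8$ and $s^3\log p\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.

**Condition 5.** The law $F$ is infinitely divisible with a positive, twice continuously differentiable density $f$. For some integer $N$ and all real $w,x$,
$$|f'(w)|+|f''(w)|\le Cf(w),\qquad f(w+x)\le C(1+|x|)^Nf(w).$$

Conditions 1–3 are the design, signal and noise conditions of [23], with the restricted eigenvalue taken uniformly over supports. The addition is the bound $K$, which [23] imposes only for multiplicative errors. We fix positive constants with $K,U\ge2$, $\Omega\le1/4$, $d_\lambda\le1\le\bar\lambda$ and $\gamma_l\le1\le\gamma_u$.

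The upper limit on $s$ in Condition 4 is the range in which the COSS bound tends to zero, with a polynomial margin. Condition 5 describes polynomial-type tails and does not require symmetry.

Define the minimax error
$$\mathcal R_n(F)=\inf\Big\{\epsilon:\ \inf_{\widehat C}\sup\Pr\big(\|\widehat C-C^*\|_{\mathrm F}/\sqrt q>\epsilon\big)\le1/4\Big\},$$
where the supremum is over all $(X,C^*,\Sigma_E)$ satisfying Conditions 1–3.

### 3.2. Main results

**Proposition 3.1.** *Assume Conditions 1–4, and let $g$ be an $L$-surrogate. With probability tending to one, uniformly over the model, Algorithm 1 satisfies*
$$\frac{\|\widehat C-C^*\|_{\mathrm F}}{\sqrt q}+\frac{\|X(\widehat C-C^*)\|_{\mathrm F}}{\sqrt{nq}}\le C\sqrt{V_F(L)}\,\delta_n.$$

For the converse, write
$$R_x(w)=\frac{f(w-x)}{f(w)},\qquad \dot R=-\frac{f'}f,\qquad \Phi_y(w_1,w_2,w_3)=R_{2y}(w_1)R_{-y}(w_2)R_{-y}(w_3).$$

**Proposition 3.2.** *Assume Conditions 4 and 5. Suppose that, for each large $n$, a number $V\ge1$ and a signed measure $\rho$ on $[-1/4,1/4]$ of total mass zero satisfy*
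$$\Big\|\dot R+\int(R_{2y}+2R_{-y})\,\rho(dy)\Big\|_{L^2}^2\le\frac{C_1}V,\tag{1}$$
$$1+\Big\|\int\Phi_y\,\rho(dy)\Big\|_{L^2}^2\le\frac sV,\qquad V+\|\rho\|\le n^{\gamma/8}.\tag{2}$$
*Then $\mathcal R_n(F)\ge c\sqrt V\delta_n$, where $c$ depends only on $F$ and $C_1$. This remains true when $r^*=1$ and both $Z_1^*$ and $v_1^*$ are known.*

The idea is that moving three equally weighted covariates by $(2y,-y,-y)$ leaves every response unchanged. Inequality (1) says that a small change in the law of $y$ nearly cancels the effect on $W$ of shifting a fourth covariate.

Diakonikolas et al. [6] also combined a flat block of coefficients with a small block and preserved the responses, in lower bounds for adversarial erasures. The duality between nearly unbiased estimation and lower bounds goes back to [1, 7]; see also [20]. Here the perturbation must in addition respect an exact linear constraint in every row.

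**Theorem 3.1 (Finite variance or finite variation).** *Assume Condition 4.*

*(i) If $F$ has finite variance, or is infinitely divisible with finite variation, then $\mathcal R_n(F)\le C\delta_n$. For every $F$, we have $\mathcal R_n(F)\le C\delta_n\log n/\log\log n$.*

*(ii) Under Condition 5, $\mathcal R_n(F)\ge c\delta_n$. If in addition $F$ has neither finite variance nor finite variation, then $\mathcal R_n(F)/\delta_n\to\infty$.*

Under Conditions 4 and 5, the parametric rate is therefore attainable in exactly these two cases. The proof of part (ii) applies to every $q$, and it needs only $s\to\infty$ in place of $s\ge(\log n)^8$. Some growth of $s$ is necessary, as the next result shows.

**Proposition 3.3.** *Let $s$ be fixed, $p,q\ge n$ and $\log p=o(n)$. Then $\mathcal R_n(F)\le C_s\delta_n$ for every $F$.*

## 4. Exact rates for stable and Student errors

The symmetric stable law of index $\alpha$ has $\phi(t)=e^{-|t|^\alpha}$. The Student law with $\nu$ degrees of freedom has density proportional to $(\nu+w^2)^{-(\nu+1)/2}$.

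**Theorem 4.1 (Exact minimax rates).** *Under Condition 4, the ratio $\mathcal R_n(F)/\delta_n$ is bounded above and below by constant multiples of the entry in Table 1.*

**Table 1.** The cost of the error law.

| Error law | Order of $\mathcal R_n(F)/\delta_n$ |
|---|---|
| Stable, $0<\alpha<1$ | $1$ |
| Cauchy ($\alpha=\nu=1$) | $(\log\log n)^{1/2}$ |
| Stable, $1<\alpha<2$ | $(\log n/\log\log n)^{(\alpha-1)(2-\alpha)/(2\alpha)}$ |
| Student, $0<\nu<2$ | $(\log\log n)^{1-\nu/2}$ |
| Student, $\nu=2$ | $(\log\log\log n)^{1/2}$ |
| Student, $\nu>2$ | $1$ |

Among the non-Gaussian stable laws, the heaviest tails are the easiest, and the hardest index is $\alpha=\sqrt2$. Stable and Student laws with $\alpha=\nu\ne1$ have tails of the same order but different minimax rates.

## 5. Discussion

For bounded designs and a known error law, the sub-Gaussian condition of [23] can be weakened a great deal while improving the rate. Within the class of Condition 5, Theorem 3.1 gives the exact limit, and no number of responses moves it.

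These results are asymptotic and information-theoretic. Algorithm 1 is not scalable, and it uses $s$ and the constants of the model. We do not know whether the non-parametric entries of Table 1 can be attained in polynomial time. Unknown error laws, multiplicative errors and exact rates for slowly growing $s$ are left open.

## Appendix

### Proof of Theorem 3.1

**Part 1: Upper bounds.** By Lemma 1, $T^{-1}h_\ell$ is an $\ell$-surrogate for $\ell=\lceil\log n/\log\log n\rceil$. Since $V_F(\ell)\le1+\min(\ell^2,\mathrm Ea^2)$, Proposition 3.1 gives the general bound and the finite variance case.

For finite variation we use a classical product construction (see [15]). Put
$$\bar\psi(t)=\int\min(2,t^2b^2)\,\Pi(db)+\log(1+t^2).$$
This function is continuous and increasing on $[0,\infty)$, and $\bar\psi(t)\ge\psi(t)+\log(1+t^2)$. Moreover,
$$\int_1^\infty\bar\psi(t)t^{-2}\,dt\le C+C\int\min(1,|b|)\,\Pi(db)<\infty.$$
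For $j\ge1$, let $t_j=\inf\{t\ge1:\bar\psi(t)\ge j\}$. Then $\sum_j1/t_j=\int_1^\infty\lfloor\bar\psi(t)\rfloor t^{-2}dt<\infty$.

The sum of independent uniform variables on $[-e/t_j,e/t_j]$ therefore has a compactly supported density $\kappa_0$. For $|t|\ge1$, each $j$ with $t_j\le|t|$ contributes a factor of at most $1/e$ to $|\mathcal F\kappa_0(t)|$. Hence $|\mathcal F\kappa_0(t)|\le e^{1-\bar\psi(|t|)}$.

The density $\kappa=\kappa_0*\kappa_0$ satisfies the hypothesis of Lemma 3(a). Because its support is compact, we obtain an exactly unbiased $L$-surrogate with constant $L$. Proposition 3.1 completes part (i).

**Part 2: Lower bounds.** Proposition 3.2 with $\rho=0$ and $V=1$ gives $\mathcal R_n(F)\ge c\delta_n$.

Now suppose that $F$ has neither finite variance nor finite variation. Let $\mathcal H$ be the closed span in $L^2(F)$ of the functions $R_{2y}+2R_{-y}-3$ with $|y|\le1/4$. We claim that $\dot R\in\mathcal H$.

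Otherwise there is $g\perp\mathcal H$ with $\mathrm Eg(a)\dot R(a)=1$. Put $h(x)=Tg(x)=\mathrm Eg(a)R_x(a)$. By Condition 5, $h$ is twice continuously differentiable, and
$$h'(0)=1,\qquad h(2y)+2h(-y)=3h(0)\quad(|y|\le1/4).$$
Differentiating twice gives $h''(2y)=-h''(-y)/2$. The maximum of $|h''|$ on $[-1/2,1/2]$ is thus at most half of itself, so it is zero. Lemma 4 now gives $h(x)=h(0)+x$ on all of $\mathbb R$. By Lemma 3(b),
$$V_\Pi(L)=\int_{1<|b|\le L}b\{h(b)-h(0)\}\,\Pi(db)\le\|g\|_{L^2}\sqrt{V_\Pi(L)}.$$
So $V_\Pi$ is bounded, which contradicts infinite variance. This proves the claim.

For every fixed $V\ge1$, there is therefore a fixed, finitely supported $\rho$ of mass zero satisfying (1) with $C_1=1$. It satisfies (2) for large $n$. Hence $\liminf\mathcal R_n(F)/\delta_n\ge c\sqrt V$, and $V$ is arbitrary. ∎

### Proof of Theorem 4.1

For $1<\alpha<2$, write $\alpha'=\alpha/(\alpha-1)>2$. We treat the Cauchy law as a Student law.

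**Part 1: Regularity.** Student laws are infinitely divisible [11], and the rest of Condition 5 follows from their density. For $\nu\le2$, the same formula shows that $z\mapsto R_z(w)$ is analytic with
$$|R_z(w)|\le C(1+|z|)^3\qquad(|\operatorname{Im}z|\le\sqrt\nu/2).\tag{3}$$

A symmetric stable density with $\alpha<2$ satisfies $f(w)\asymp(1+|w|)^{-1-\alpha}$ [21, §14]. This gives the second inequality of Condition 5 with $N=3$. Write $f=f_0*F_1$, as described before Lemma 3. Five integrations by parts in the Fourier inversion formula give $|f_0^{(j)}(w)|\le C(1+|w|)^{-5}$ for $j\le2$. When $\alpha>1$, they also give
$$|f_0(w+iy)|\le\frac{C}{(1+|w|)^5}\int(1+|t|+|y|)^5e^{|ty|-|t|^\alpha}dt\le\frac{Ce^{C|y|^{\alpha'}}}{(1+|w|)^5}.$$
Lemma 3(c) now yields Condition 5 and, for $\alpha>1$,
$$|R_z(w)|\le C\exp(C|z|^{\alpha'})\qquad(z\in\mathbb C).\tag{4}$$

Theorem 3.1 settles the cases $\alpha<1$ and $\nu>2$. In the remaining cases $F$ has regularly varying tails, and these are asymptotically equal to the tails of $\Pi$ [8, XVII.4]. Hence $V_F(L)\asymp V_\Pi(L)$. Their common order is $L^{2-\alpha}$ for stable laws, $L^{2-\nu}$ for $\nu<2$, and $\log L$ for $\nu=2$. It remains to prove both bounds with
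$$L\asymp\log\log n\quad\text{(Student)},\qquad L\asymp(\log n/\log\log n)^{1/\alpha'}\quad\text{(stable)}.$$

**Part 2: Upper bounds.** For a Student law,
$$\phi(t)=\mathrm E\exp\{-\nu t^2/(2\chi_\nu^2)\}\ge e^{-\nu|t|/2}\Pr(\chi^2_\nu\ge|t|)\ge ce^{-B|t|}$$
for some $B$. Take $\kappa(x)\propto\exp[-\cosh\{x/(B+1)\}]$. Shifting the contour by $B+1$ gives $|\mathcal F\kappa|+|(\mathcal F\kappa)'|\le Ce^{-(B+1)|t|}$. The tails of $\kappa$ are doubly exponential, so Lemma 3(a) gives a surrogate with $L=C\log\log n$.

For a stable law, we use a theorem of Gelfand and Shilov [9, Chapter IV]: for each $\alpha'>1$ there is a nonzero entire function $\varphi$ with
$$|\varphi(x+iy)|\le C\exp(-c|x|^{\alpha'}+C|y|^{\alpha'}).$$
For small $\epsilon>0$, let
$$\kappa(z)\propto\varphi(\epsilon z)\,\overline{\varphi(\epsilon\bar z)}\,\varphi(-\epsilon z)\,\overline{\varphi(-\epsilon\bar z)}.$$
This is an even probability density on $\mathbb R$, and it obeys a bound of the same form. Shifting the contour by $3|t|^{\alpha-1}$ gives $|\mathcal F\kappa|+|(\mathcal F\kappa)'|\le Ce^{-2|t|^\alpha}$ when $\epsilon$ is small.

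Let $g$ be given by Lemma 3(a), and let $c_L$ denote projection onto $[-L,L]$. The bias of $g$ extends to the entire function
$$B(z)=\int_{|y|>L}\{c_L(y)-y\}\kappa(z-y)\,dy.$$
For suitable $c_1,c_2>0$, we have $|B(z)|\le Ce^{-c_2L^{\alpha'}}$ on $|z|\le c_1L$. Cauchy's estimate on $|\zeta|\le1/2$ then gives
$$B(c_1L\arcsin\zeta)=\sum_{j\ge0}B_j\zeta^j,\qquad|B_j|\le C2^je^{-c_2L^{\alpha'}}.$$

Put $D=\lceil c_3L^{\alpha'}\rceil$ and $P(x)=\sum_{j<D}B_j\sin^j\{x/(c_1L)\}$. The absolute Fourier coefficients of $P$ sum to at most $C2^De^{-c_2L^{\alpha'}}$, and its frequencies are at most $c_3L^{\alpha'-1}/c_1$. Dividing by $\phi$ multiplies each coefficient by at most $\exp\{(c_3/c_1)^\alpha L^{\alpha'}\}$. For small $c_3$, both $T^{-1}P$ and its derivative are therefore bounded uniformly in $L$.

On $[-K,K]$, the bias of $g-T^{-1}P$ is at most $C\{2K/(c_1L)\}^D$. This is below $1/n$ when $L=C(\log n/\log\log n)^{1/\alpha'}$ with $C$ large. Proposition 3.1 gives both upper bounds.

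**Part 3: Lower bounds.**

*Step 1: A measure with wide support.* Put $V=V_\Pi(L)$ and
$$\mu(db)=V^{-1}b\,1\{1<|b|\le L\}\,\Pi(db).$$
The measure $\mu$ is odd, with $\|\mu\|\le1$, $\int b\,d\mu=1$ and $\int b^2d|\mu|\le L$. Choose $j_0$ with $L^2\le2^{j_0}<2L^2$, and define $\Lambda$ by
$$\int\varphi\,d\Lambda=\sum_{j=1}^{j_0}2^{j-1}\int\varphi(2^{-j}b)\,\mu(db).$$
Then $\Lambda$ has mass zero, is supported in $[-L/2,L/2]$, and satisfies $\|\Lambda\|\le2L^2$. Since $\mu$ is odd, the sum telescopes:
$$\int(R_{2y}+2R_{-y})\,\Lambda(dy)=\int R_b\,\mu(db)-2^{j_0}\int R_{2^{-j_0}b}\,\mu(db)=\int R_b\,\mu(db)-\dot R+O(1/L).$$
The last equality is Taylor's formula, uniformly in $w$. By Lemma 3(b) and $V\le CL^2$, the measure $\Lambda$ satisfies (1).

Also $\mathrm ER_x(a)^2\le\sup_wR_x(w)\le C(1+|x|)^3$. Hence $\|\int\Phi_y\,d\Lambda\|_{L^2}^2\le CL^{13}$.

*Step 2: Shrinking the support.* We use Lemma 5 to approximate $\Phi_y$, for $|y|\le L/2$, by a linear combination of its values at nodes in $[-1/4,1/4]$. The error will be at most $L^{-3}$, uniformly in $(w_1,w_2,w_3)$.

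For a stable law, take $\eta=1/4$, radius $2L$ and $D=\lceil C'L^{\alpha'}\rceil$. By (4), the error is at most $C2^{-D}e^{CL^{\alpha'}}\le L^{-3}$ for large $C'$. The absolute weights sum to at most $(4eL)^D$. This is at most $n^{\gamma/10}$ when $L=c(\log n/\log\log n)^{1/\alpha'}$ with $c$ small.

For a Student law, interpolate in the variable $\zeta=\tanh(\pi y/\sqrt\nu)$, which maps the strip $|\operatorname{Im}y|<\sqrt\nu/4$ onto the unit disc. Choose $C_2$ so that, with $\eta=e^{-C_2L}$, the interval $[-L/2,L/2]$ maps into $|\zeta|\le1-5\eta$. Take radius $1-\eta$ and $D=\lceil\eta^{-2}\rceil$. On that circle $|y|\le CL$, so by (3) the error is at most
$$CL^9\eta^{-1}(1-2\eta)^D\le L^{-3}.$$
The absolute weights sum to at most $(e/\eta)^D$. This is at most $n^{\gamma/10}$ when $L=(\log\log n)/(6C_2)$. The nodes correspond to points of $[-1/4,1/4]$ for large $L$.

*Step 3: Conclusion.* Integrate the interpolation weights against $\Lambda$ to obtain a measure $\rho$ on the nodes. It has mass zero, because interpolation reproduces constants. Furthermore,
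$$\|\rho\|\le2L^2n^{\gamma/10},\qquad\Big|\int\Phi_y\,d(\rho-\Lambda)\Big|\le2/L.$$
Integrating out two of the three arguments gives the same bound for $R_{2y}$ and for $R_{-y}$. So $\rho$ satisfies (1). It satisfies (2) because $L\le\sqrt{\log n}$ implies $L^{15}=o(s)$. Proposition 3.2 finishes the proof. ∎

### Proof of Proposition 3.1

We work on the event of Lemma 2. Since $r^*\le\bar\lambda/d_\lambda$, it suffices to treat one layer, and we drop the index $k$. The bounds below are unchanged if $(u^*,v^*)$ changes sign.

Put $V=V_F(L)$ and $D_\ell=(d_\ell(x_{ij}))$. Let $\widehat D_\ell$ have rows $m_{\ell i}^\top$, and let $\widehat\Gamma_\ell=(2/n)\sum_{i\in I}\Gamma_{\ell i}$. Lemma 1 gives
$$\|D_\ell\|_{\max}\le C16^{-\ell},\qquad\|\widehat D_\ell\|_{\max}\le C\ell,\qquad\Big\|\sum_{\ell\le J}D_\ell-X\Big\|_{\max}\le Kn^{-2}.$$

*Step 1: The sets $\mathcal N_\ell$.* Let $\varepsilon=C(\log n)^2\sqrt{\log p/n}$. By Hoeffding's inequality, with probability tending to one, the following are at most $\varepsilon$ in absolute value for all $\ell\le J$:

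- every entry of $\widetilde M_\ell-D_\ell^\top D_\ell/n$;
- every entry of $\widehat\Gamma_\ell-D_\ell^\top X/n$;
- every off-diagonal entry of $(\widehat D_\ell^\top\widehat D_\ell-D_\ell^\top D_\ell)/n$.

Condition 4 gives $s\varepsilon\le n^{-\gamma/3}$, so $8s\varepsilon\le\eta_\ell^2$. In the seminorm $\|D_\ell\cdot\|_n$, distinct points of $\mathcal N_\ell$ are therefore more than $\eta_\ell$ apart. By maximality, every $2s$-sparse unit vector is within $2\eta_\ell$ of $\mathcal N_\ell$.

The vectors $D_\ell\theta$ lie in the convex hull of $2p+1$ points whose norm $\|\cdot\|_n$ is at most $b=C\sqrt s\,16^{-\ell}$. By Maurey's sampling argument [19], each is within $b/\sqrt t$ of an average of $t$ of these points. Taking $t=\lceil4b^2/\eta_\ell^2\rceil$ and using $s\ge J^6$ gives
$$\log|\mathcal N_\ell|\le C(1+s\ell^4256^{-\ell})\log p\le C\ell^{-6}s\log p.\tag{5}$$

*Step 2: Identification.* Let $z=\widehat u-u^*$, which we may assume is nonzero. Choose $\theta_\ell\in\mathcal N_\ell$ within $2\eta_\ell$ of $\theta=z/\|z\|_2$. Then
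$$\Big\|\sum_\ell D_\ell\theta_\ell-X\theta\Big\|_n\le\sqrt\Omega/2.$$
The vector $z$ is $2s$-sparse, so Condition 1 applies to it and gives $(X\theta)^\top Xz/n\ge\sqrt\Omega\|Xz\|_n$. Consequently,
$$2\mathcal L(u^*)\ge\mathcal L(u^*)+\mathcal L(\widehat u)\ge\sum_\ell\theta_\ell^\top\widehat\Gamma_\ell z\ge\frac{\sqrt\Omega}2\|Xz\|_n-2sJ\varepsilon\|z\|_2\ge\frac{\sqrt\Omega}4\|Xz\|_n.\tag{6}$$

*Step 3: Bounding $\mathcal L(u^*)$.* By Step 1, $\|\widehat D_\ell\theta\|_n\le C(\sqrt s\,16^{-\ell}+\ell)$ for $\theta\in\mathcal N_\ell$. Replacing $\widehat Z$ by $Z^*$ therefore changes $\mathcal L(u^*)$ by at most $C(\sqrt s+J^2)/\sqrt n\le C\delta_n$.

Put $\xi_{ij}=(m_{\ell i})_j-d_\ell(x_{ij})$ and $\zeta_{ij}=g(w_{ij})-Tg(x_{ij})$. Both are centered. Coordinate $j$ of $m_{\ell i}Z_i^*-\Gamma_{\ell i}u^*$ equals
$$-\sum_{j'\ne j}d_\ell(x_{ij})\zeta_{ij'}u^*_{j'}-\sum_{j'\ne j}\xi_{ij}\zeta_{ij'}u^*_{j'}+u_j^*\{(m_{\ell i})_jx_{ij}-(\Gamma_{\ell i})_{jj}\}+O(\ell\sqrt s/n).$$
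Condition on $I$ and on the rows outside $I$, which fixes the sets $\mathcal N_\ell$. We bound the contribution of each term to $\mathcal L(u^*)$, with probability tending to one.

For the first term, Bernstein's inequality bounds every coordinate of the average by $C16^{-\ell}\sqrt{V\log p/n}$. Since $\|\theta\|_1\le\sqrt{2s}$, the contribution is at most $C\sqrt V\delta_n$.

For the second term, fix $\theta\in\mathcal N_\ell$. The variables $\sum_{j\ne j'}\theta_ju^*_{j'}\xi_{ij}\zeta_{ij'}$ are independent over $i$, centered, and bounded by $C\ell s\log n$. Two summands are uncorrelated unless they involve the same unordered pair of indices, so the variance is at most $C\ell^2V$. Apply Bernstein's inequality and (5), with $x=C\ell^{-6}s\log p$. The maximum over $\mathcal N_\ell$ is at most
$$C\ell\sqrt{Vx/n}+C\ell s(\log n)x/n\le C\ell^{-2}\sqrt V\delta_n,$$
by Condition 4. These bounds sum to $C\sqrt V\delta_n$.

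In the third term, the expression in braces is $O(\log^2n)$ and has mean $O(n^{-2})$. By Hoeffding's inequality and $\sum_j|\theta_ju_j^*|\le U$, its contribution is at most $CJ\varepsilon\le C\delta_n$. The remainder contributes $O(sJ^2/n)=o(\delta_n)$.

Hence $\mathcal L(u^*)\le C\sqrt V\delta_n$. By (6) and Condition 1, both $\|Xz\|_n$ and $\|z\|_2$ are at most $C\sqrt V\delta_n$. The result follows from Lemma 2 and the identity $\widehat u\widehat v^\top-u^*v^{*\top}=zv^{*\top}+\widehat u(\widehat v-v^*)^\top$. ∎

### Proof of Proposition 3.2

The constants in this proof do not depend on $\rho$ or $V$. Let $m=3\lfloor s/6\rfloor$. Put $\upsilon=|\rho|/\|\rho\|$, or let $\upsilon$ be the point mass at zero if $\rho=0$.

*Step 1: Hiding a shift in one row.* Let $|\Delta|\le n^{-\gamma/4}$. By (2), $\upsilon+\Delta\rho$ is a probability measure and $|\Delta|\le1/V$. Draw $y$ from this measure. Form $\xi\in\mathbb R^m$ by placing $2y,-y,-y,\Delta$ in four distinct, uniformly chosen positions, with zeros elsewhere. Then $\sum_j\xi_j=\Delta$ exactly. Let $P_\Delta$ be the law of $\xi$ plus independent errors with law $F$. We claim that
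$$\chi^2(P_\Delta\,\|\,P_0)\le C\Delta^2/(mV).\tag{7}$$

The density of $P_\Delta$ relative to $F^{\otimes m}$ is a U-statistic $U_\Delta$ of order four. Condition 5 gives $U_0\ge c$. The difference $U_\Delta-U_0$ has the centered kernel
$$H=\{R_\Delta(w_4)-1\}\int\Phi_y\,d\upsilon+\Delta R_\Delta(w_4)\int\Phi_y\,d\rho.$$
By (2), $\|H\|_{L^2}^2\le C\Delta^2s/V$.

Since $\mathrm ER_x(a)=1$ and $\rho$ has mass zero, the four conditional expectations of $H$ given a single argument add up to
$$H_1=R_\Delta-1+\Delta\int(R_{2y}+2R_{-y})\,d\rho.$$
We have $|R_\Delta-1-\Delta\dot R|\le C\Delta^2$, so (1) gives $\|H_1\|_{L^2}^2\le C\Delta^2/V$.

Two random four-element subsets of $\{1,\dots,m\}$ share exactly one element with probability at most $16/m$. They share more with probability at most $C/m^2$. Hoeffding's variance formula [14], applied to the symmetrized kernel, gives
$$\|U_\Delta-U_0\|_{L^2}^2\le\|H_1\|_{L^2}^2/m+C\|H\|_{L^2}^2/m^2.$$
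Since $m\asymp s$, this proves (7).

*Step 2: The designs.* Let $n_1=4\lfloor n/8\rfloor$. A random choice of signs shows that there is a matrix $S=[S_1,S_2]\in\{\pm1\}^{n_1\times p}$ whose column sums, and inner products between distinct columns, are at most $C\sqrt{n\log p}$ in absolute value. Here $S_1$ has $m$ columns. Put $\beta=\sqrt n/\|S_1\mathbf 1\|_2$, so that $m\beta^2\to2$.

By the sparse Varshamov–Gilbert bound [18, Lemma 4.10], there is a set $\Theta\subset\mathbb R^{p-m}$ with $\log|\Theta|\ge cs\log p$ and the following properties. Each element has $\lfloor s/2\rfloor$ nonzero entries, all equal to $c_0\sqrt{V\log p/n}$. Distinct elements are at distance at least $cc_0\sqrt V\delta_n$. The constant $c_0\le1$ is chosen in Step 4.

For $\theta\in\Theta\cup\{0\}$, set
$$u^*=(\beta\mathbf 1_m,\theta),\qquad v^*=\mathbf 1_q,\qquad\Sigma_E=I,\qquad(\Delta_i)_{i\le n_1}=-\beta^{-1}\sqrt{n/n_1}\,S_2\theta.$$
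Condition 4 and (2) give
$$\max_i|\Delta_i|\le\beta^{-1}\sqrt{n/n_1}\,\|\theta\|_1\le n^{-\gamma/4},\qquad\sum_i\Delta_i^2\le Cmn\|\theta\|_2^2.\tag{8}$$

Draw the rows of $\Xi\in\mathbb R^{n_1\times m}$ independently as in Step 1, with shifts $\Delta_i$. The first $n_1$ rows of $X$ are $[S_1+\Xi,\ \sqrt{n/n_1}\,S_2]$. On these rows, $Xu^*=\beta S_1\mathbf 1$ for every $\theta$.

The next $n_1$ rows normalize the first $m$ columns and are zero elsewhere. Let $Q_j$ be the squared norm of column $j$ of $S_1+\Xi$, and let $\bar Q_j$ be its projection onto $[0.45n,0.55n]$. Fix three orthogonal sign vectors $e_1,e_2,e_3\in\mathbb R^{n_1}$. Group the $m$ columns into triples, and give each triple the columns
$$b_1e_1-b_2e_2,\qquad b_2e_2-b_3e_3,\qquad b_3e_3-b_1e_1.$$
Choose $b_1,b_2,b_3>0$ so that their squared norms are the corresponding values $n-\bar Q_j$. These are three linear equations in $b_1^2,b_2^2,b_3^2$, with solutions bounded away from zero. So the $b$'s are Lipschitz functions of the $Q_j/n$. Each triple sums to zero, and hence $Xu^*=0$ on these rows.

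All remaining rows are zero. Thus $Z^*=Xu^*$ has norm $\sqrt n$ and depends on neither $\theta$ nor $\Xi$. All entries of $X$ are at most $2$ in absolute value, and $u^*$ is $s$-sparse with $\|u^*\|_2\le2$.

With probability at least $1-me^{-cn/m}$, each column of $\Xi$ has at most $8n_1/m$ nonzero entries. On this event $Q_j=\bar Q_j$, so every column of $X$ has norm $\sqrt n$. Also $\|\Xi\|_{\mathrm{op}}^2\le Cn/m$, by the product of the largest absolute row and column sums. A vector $z$ in the cone of Condition 1 has $\|z\|_1\le4\sqrt s\|z\|_2$. The first $n_1$ rows alone therefore give $\|Xz\|_n^2\ge\{1/2-o(1)\}\|z\|_2^2$. So Conditions 1–3 hold with probability $1-o(1)$, uniformly in $\theta$.

*Step 3: The divergence.* The matrix $Y$ is independent of $W$, and its law does not depend on $\theta$. Let $\mathbb P_\theta$ be the law of $W$, averaged over $\Xi$. Define a reference law $\mathbb Q$ as follows. The first block of rows is generated with $\theta=0$. The second block is generated independently, with each $Q_j$ replaced by $\mathrm E_0Q_j$.

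By Condition 5, two translates of $F$ at a bounded distance $x$ have Kullback–Leibler divergence at most $Cx^2$. The chain rule, convexity and (7) therefore give
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le\frac C{mV}\sum_i\Delta_i^2+\frac Cn\sum_{j\le m}\mathrm E_\theta(Q_j-\mathrm E_0Q_j)^2.$$
Each entry of $\Xi$ is nonzero with probability at most $4/m$, so $\operatorname{Var}_\theta Q_j\le Cn/m$. Direct calculation gives
$$\mathrm E_\theta Q_j-\mathrm E_0Q_j=\frac1m\sum_i\Big(2S_{ij}\Delta_i+6\Delta_i\int y^2d\rho+\Delta_i^2\Big).$$

By the choice of $S$ and (8), both $|\sum_iS_{ij}\Delta_i|$ and $|\sum_i\Delta_i|$ are at most $Cn^{-\gamma/4}\sqrt{n\log p}$. Using (2), the difference of means is therefore at most $Cm^{-1}(\sqrt{n\log p}+\sum_i\Delta_i^2)$ in absolute value. Since $n^{-1}\sum_i\Delta_i^2\le1/V$, we obtain
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)\le C\log p+\frac C{mV}\sum_i\Delta_i^2\le C\log p+Cc_0^2s\log p.$$

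*Step 4: Conclusion.* For small $c_0$ and large $n$, Fano's inequality shows that every test of $\theta\in\Theta$ has average error probability at least $1/2$. The distance $\|C-C'\|_{\mathrm F}/\sqrt q$ between two hypotheses equals $\|\theta-\theta'\|_2$. Discarding the designs that violate Condition 1 changes probabilities by $o(1)$. Every estimator therefore has error exceeding $c\sqrt V\delta_n$, with probability at least $1/2-o(1)$, at some admissible fixed design. ∎

### Proof of Proposition 3.3

We use Fourier-corrected moments, in the spirit of [4]. Constants here may depend on $s$. Choose $t>0$ such that $2UKt\sqrt{2s}\le1$ and $|\phi|\ge1/2$ on $[-2Ut,2Ut]$. Let $\mathcal G$ be a $1/n$-net of the $s$-sparse vectors of norm at most $U$, with $\log|\mathcal G|\le C\log p$. For $u\in\mathcal G$ and a normalized difference $\theta$ of two points of $\mathcal G$, put
$$G(u,\theta)=\frac1n\sum_i\sin\{t(\widehat Z_i-x_i^\top u)\}\sin(tx_i^\top\theta).$$

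Expand the sines into exponentials. Replace each $e^{i\omega^\top x_i}$ by the unbiased estimate $e^{i\omega^\top w_i}/\prod_j\phi(\omega_j)$, whose modulus is at most $8^s$. Call the result $\widehat G$. Conditionally on $E$, Hoeffding's inequality gives $\max|\widehat G-G|\le C\delta_n$ with probability tending to one. Let $\widehat u$ minimize $\max_\theta|\widehat G(u,\theta)|$ over $\mathcal G$.

Let $u'\in\mathcal G$ be nearest to $u^*$. By Lemma 2, replacing $\widehat Z$ by $Xu'$ changes $G$ by $O(n^{-1/2})$. After this replacement, $G(u',\cdot)=0$. If $\widehat u\ne u'$, take $\theta=(u'-\widehat u)/\|u'-\widehat u\|_2$. The two sines then have arguments of the same sign in $[-1,1]$, so $G(\widehat u,\theta)\ge t^2\Omega\|u'-\widehat u\|_2/2$. Hence $\|\widehat u-u^*\|_2\le C\delta_n$. We assemble the layers as in Proposition 3.1. ∎

### Lemmas and their proofs

**Lemma 1.** *On trigonometric sums with frequencies in $[-2t_0,2t_0]$, the operator $T$ is invertible, commutes with differentiation, and satisfies $\|T^{-1}h\|_\infty\le4\|h\|_\infty$. Each $h_\ell$ is a trigonometric sum with frequencies in $[-t_0,t_0]$, and*
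$$|h_\ell|\le C\ell,\qquad|h_\ell'|\le1,\qquad\sup_{|x|\le K}|h_\ell(x)-x|\le K(16\ell)^{-2\ell}.$$

*Proof.* Bernstein's inequality gives $\|h'\|_\infty\le2t_0\|h\|_\infty$. Splitting according to whether $|a|\le\tau$, we get
$$\|h-Th\|_\infty\le(2t_0\tau+1/2)\|h\|_\infty=\tfrac34\|h\|_\infty.$$
Since $T$ multiplies $e^{itx}$ by $\phi(t)$, the first claims follow.

Put $\omega=t_0/(4\ell)$. The function $h_\ell'$ is a polynomial of degree $2\ell-1$ in $\sin^2\omega x$, and it changes sign under a shift by $\pi/(2\omega)$. So it has mean zero, and $h_\ell$ has period $\pi/\omega$. This gives the frequencies and the first two bounds. Finally,
$$|1-h_\ell'(x)|\le2\binom{2\ell-1}\ell(\omega x)^{2\ell}\le(2\omega x)^{2\ell},$$
and $2\omega K\le1/(16\ell)$. ∎

**Lemma 2.** *Under Conditions 2 and 3 with $q\ge n$, the following holds with probability at least $1-e^{-n/2}$. Algorithm 1 selects $r^*$ factors and, up to a common sign for each $k$,*
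$$\|\widehat Z_k-Z_k^*\|_n+\|\widehat v_k-v_k^*\|_2/\sqrt q\le C/\sqrt n.$$

*Proof.* This is the factor bound used in [23]. With the stated probability, $\|E\|_{\mathrm{op}}\le\sqrt{\gamma_u}(2\sqrt n+\sqrt q)$. So $YY^\top/(nq)$ is within $C/\sqrt n$ of its noiseless version in operator norm. Weyl's inequality gives the rank, and the Davis–Kahan theorem gives the bound on $\widehat Z_k$. The identity
$$\widehat v_k-v_k^*=\{(XC^*)^\top(\widehat Z_k-Z_k^*)+E^\top\widehat Z_k\}/n$$
gives the rest. ∎

For infinitely divisible $F$, write $F=F_0*F_1$, where $F_1$ is the compound Poisson law of the jumps with $|b|>1$. Let $\phi_0$ be the characteristic function of $F_0$. The Lévy–Khintchine formula shows that $\phi_0$ is smooth, that $|\phi_0|\asymp|\phi|$, and that every derivative of $\log\phi_0$ is $O(1+|t|)$.

**Lemma 3.** *Let $F$ be infinitely divisible.*

*(a) Let $\kappa$ be an even probability density with a finite first moment, such that $|\mathcal F\kappa|+|(\mathcal F\kappa)'|\le C|\phi|/(1+t^2)$. Let $c_L$ be projection onto $[-L,L]$, with $L\ge K$. There is a $C$-Lipschitz function $g$ with $|g|\le CL$ and $Tg=c_L*\kappa$. Its bias on $[-K,K]$ is at most $\int_{|y|>L-K}|y|\kappa(y)\,dy$.*

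*(b) Under Condition 5, $\|\int_{1<|b|\le L}b(R_b-1)\,\Pi(db)\|_{L^2}^2\le V_\Pi(L)$.*

*(c) The second inequality in Condition 5 implies $\int(1+|w-b|)^{-N-2}F_1(db)\le Cf(w)$.*

*Proof.* (a) The function $\mathcal F\kappa/\phi_0$ and its derivative are square integrable, so it is the Fourier transform of an integrable function. The law $F_1$ is the convolution exponential of a finite signed measure, so it has a convolution inverse of finite total variation. Hence $\widetilde\kappa*F=\kappa$ for a real integrable $\widetilde\kappa$. Take $g(w)=\int c_L(w+y)\widetilde\kappa(y)\,dy$. The bias bound follows because $\kappa$ has mean zero.

(b) Let $B_L$ be the sum of the jumps with $1<|b|\le L$ in the Poisson representation of $a$. Then $\operatorname{Var}B_L=V_\Pi(L)$. For $g\in L^2(F)$, the Mecke formula [16, Theorem 4.1] gives
$$\operatorname{Cov}\{g(a),B_L\}=\int_{1<|b|\le L}b\{\mathrm Eg(a+b)-\mathrm Eg(a)\}\,\Pi(db).$$
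The right side is the inner product of $g$ with the function in the statement. Apply the Cauchy–Schwarz inequality.

(c) Integrate the inequality $1+|w-b-b_0|\le(1+|w-b|)(1+|b_0|)$, raised to the power $-N-2$, over $b_0\sim F_0$ and $b\sim F_1$. The integral in the statement is then at most $C\int(1+|x|)^{-N-2}f(w+x)\,dx\le Cf(w)$. ∎

**Lemma 4.** *Assume Condition 5, and suppose that $F$ does not have finite variation. If $g\in L^2(F)$ and $h=Tg$ is affine on an interval, then $h$ is affine on $\mathbb R$.*

*Proof.* We use a theorem of de Branges [3, Theorem 63]. Let $\omega\ge0$ be uniformly continuous with $\int\omega(t)(1+t^2)^{-1}dt=\infty$. If a measure $\mu$ satisfies $\int e^\omega d|\mu|<\infty$ and its Fourier transform vanishes on an interval, then $\mu=0$.

For $t>0$, put
$$m(t)=\tfrac13\Big\{\sigma^2+\int_{|b|\le1/t}b^2\,\Pi(db)\Big\}.$$
This function is nonincreasing, and $\psi(t)\ge t^2m(t)$. Since $F$ does not have finite variation, $\int_1^\infty m=\infty$. By Cauchy condensation, $\bar m(t)=\min\{m(t),1/t\}$ also has infinite integral over $[1,\infty)$. Define
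$$\omega(t)=|t|\int_{|t|}^{2|t|}\bar m(r)\,dr.$$
Then $\omega$ is $2$-Lipschitz and $t^2\bar m(2|t|)\le\omega(t)\le\psi(t)$. So the theorem applies to $\omega$.

Put $g_1(z)=\int g(z+b)F_1(db)$. By Lemma 3(c), $\int|g_1(z)|(1+|z|)^{-N-2}dz<\infty$. Let $\chi$ be a smooth probability density with small support around zero, and put $k=\chi''*F_0$. The function
$$h_\chi(x):=\int h''(x+y)\chi(y)\,dy=\int g_1(z)k(z-x)\,dz$$
has polynomial growth and vanishes on an interval. The transform $\mathcal Fk=\phi_0\,\mathcal F\chi''$ and each of its derivatives are $O\{|\phi(t)|/(1+t^2)\}$.

Let $\chi_0\ne0$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$. Then $\mathcal F(\chi_0h_\chi)(t)=\int g_1k_t$, where $\mathcal Fk_t(r)=\mathcal Fk(r)\,\mathcal F\chi_0(r+t)$. Integrating by parts $N+2$ times, and using that $\omega$ is even and Lipschitz, gives
$$|k_t(z)|\le C(1+|z|)^{-N-2}(1+t^2)^{-1}e^{-\omega(t)}.$$
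So $\int e^\omega|\mathcal F(\chi_0h_\chi)|<\infty$, and de Branges' theorem gives $\chi_0h_\chi=0$. The function $\chi_0$ is entire, so its zeros are isolated and $h_\chi=0$. Shrinking the support of $\chi$ gives $h''=0$. ∎

**Lemma 5.** *Let $\varphi$ be analytic and bounded by $M$ on the closed disc of radius $r>\eta$. Interpolate $\varphi$ by a polynomial at $D+1$ equally spaced nodes spanning $[-\eta,\eta]$. At a real point $\zeta$ with $|\zeta|<r$, the error and the sum of the absolute interpolation weights are at most*
$$\frac{Mr}{r-|\zeta|}\Big(\frac{|\zeta|+\eta}{r-\eta}\Big)^{D+1}\qquad\text{and}\qquad\Big\{\frac{e(|\zeta|+\eta)}\eta\Big\}^D,$$
*respectively.*

*Proof.* The first bound follows from Hermite's contour formula for the remainder. The $j$th Lagrange weight is at most $(|\zeta|+\eta)^D\{D/(2\eta)\}^D/\{j!(D-j)!\}$ in absolute value. Sum over $j$ and use $D^D/D!\le e^D$. ∎
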